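# How Many States Make Triangulation Necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jensen and Jensen argued that every exact method based on local calculations hides a triangulation of the network, and their argument uses only two states per variable. We study the claim in the calculus where they placed it, that of possible configurations, and find that its truth depends on the number $q$ of states. First, we prove that $O(k^2)$ states force a local method to work on $\Omega(k)$ variables at once, on every graph of treewidth $k$. Earlier proofs need exponentially many states. The logarithm of our bound is optimal up to a factor $O(\log\log k)$: on some graphs, sets of $o(k)$ variables suffice for all instances whenever $q=k^{o(1/\log\log k)}$. Second, we show that an actual triangulation is forced much later. A method on $n$ variables may be exact without covering any triangulation until $q$ is exponential in $\sqrt n$.

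## 1 INTRODUCTION

A *local method* in the sense of Jensen and Jensen (1994) consists of

- a fixed family of sets of variables, called *scopes*;
- a procedure for each scope, handling information on that scope only;
- messages between procedures, concerning the variables they share.

The method is *general* if it solves every propagation task on the given graph. The junction tree method is general, and its scopes are the cliques of a triangulation. If the graph has treewidth $k$, the largest of them has at least $k+1$ variables.

Jensen and Jensen asked whether another local method could escape triangulation. They reduced belief updating to the calculus of possible configurations and argued that it cannot (their Statement 1), while noting that the argument needed more precision.

For unbounded state spaces, the conclusion follows from the theory of tree projections (Goodman and Shmueli, 1984; Sagiv and Shmueli, 1993; Greco and Scarcello, 2008). Atserias et al. (2007) proved it for scopes of a given size. They use parity instances, in which a node of degree $d$ has $2^{d-1}$ states. With few states, one can place a parity instance on a subgraph of degree three, and the sparsifiers of Chekuri and Chuzhoy (2015) then give scopes of size $k/\mathrm{polylog}\,k$. Bounds against arbitrary algorithms (Chandrasekaran et al., 2008; Kwisthout et al., 2010; Marx, 2010) rest on complexity assumptions and lose at least a logarithmic factor in the exponent.

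We ask how many states are really needed. There are two thresholds, and they are far apart. Below, $n$ is the number of variables and $q$ is the number of states of each.

| Claim about every general method | True for all graphs if | False for some graphs if |
|---|---|---|
| Some scope has $\Omega(k)$ variables | $q>(2k+4)^2$ (Theorem 1) | $q=k^{o(1/\log\log k)}$ (Theorem 2) |
| The scopes cover a triangulation | $q\ge 2^n$ (known) | $q\le e^{\sqrt{n-3}/5}$ (Theorem 3) |

Sections 3 and 4 treat the first row. They also determine, up to a factor $O(\log\log k)$, how much a local method can gain when $q$ is polylogarithmic and at least of order $\log^4k$: its scopes can be smaller than the cliques by a factor $\sqrt{\log k}$. Section 5 treats the second row and gives, for every $q$, a counterexample to Statement 1 as originally worded. No complexity assumptions are used.

## 2 LOCAL METHODS

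### Specifications

Let $G$ be a graph on a set $V$ of $n$ variables, each with $q\ge2$ states. An *instance* gives a relation $R_U$ of possible configurations for each maximal clique $U$. A *solution* is a configuration of $V$ satisfying all the relations.

A *local method* is a family $\mathcal S$ of scopes containing the cliques of $G$. A procedure can also serve the subsets of its scope, so we take $\mathcal S$ to be closed under subsets.

**Definition 1** A set $F$ of configurations of scopes is *consistent* if

1. no member violates a relation whose clique lies in its domain;
2. every restriction of a member is a member;
3. every member extends, within $F$, to every scope containing its domain.

A union of consistent sets is consistent, so there is a largest one, $F^*$. It contains the restrictions of all solutions.

Message passing computes $F^*$, in time polynomial in the total table size, by deleting configurations that break these conditions. Procedures that only report impossible configurations to each other can never delete a member of $F^*$, whatever their schedule. This is the reasoning of Example 1 in (Jensen and Jensen, 1994), and we adopt it as our model.

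**Definition 2** The method is *general for $q$ states* if, for every instance, each member of $F^*$ on a clique of $G$ extends to a solution. We let $s_q(G)$ be the least $s$ for which there is a general method with scopes of size at most $s$.

Adding scopes can only help, so for $s_q(G)$ we may use all sets of size at most $s$.

**Remark 1** The original task starts from the exact projections of a solution set and shrinks one of them. A method that solves all such tasks is general. To see this, impose the relations of an arbitrary instance one at a time. By induction, its set $F^*$ is consistent for each of the resulting update tasks. Hence its members on cliques extend to configurations satisfying the relations imposed so far. If a relation becomes empty on the way, then $F^*$ is empty.

**Observation 1** Let $F$ be consistent, and let a tree of scopes have the junction tree property. Then every member of $F$ with domain inside one of these scopes extends to a configuration of their union whose restriction to each of them lies in $F$.

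Indeed, walk outwards through the tree, restricting to each separator and extending to the next scope.

We say that $\mathcal S$ *covers a triangulation* if all cliques of some triangulation of $G$ are scopes. By Observation 1 such a method is general. In particular $s_q(G)\le \mathrm{tw}(G)+1$, where $\mathrm{tw}$ denotes treewidth.

## 3 THE NECESSITY OF LARGE SCOPES

**Theorem 1** *Let $G$ be any graph of treewidth $k\ge2$.*

*(a) If $q>(2k+4)^2$, then $s_q(G)\ge (k-5)/12$.*

*(b) If $q\ge C\log^4k$, then $s_q(G)\ge ck/\sqrt{\log k}$. Here $c,C>0$ are absolute constants.*

The proof has two parts. We construct a hard instance whose number of states is quadratic in the degree, and we find subgraphs of small degree to put it on.

We first recall three facts on treewidth; see (Harvey and Wood, 2017). Write $N[Z]$ for a node set $Z$ together with its neighbours, and put $\partial Z=N[Z]\setminus Z$.

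**Brambles** (Seymour and Thomas, 1993). A *bramble* is a family of connected node sets, any two of which intersect or are joined by a link. A graph of treewidth $k$ has a bramble whose smallest hitting set has $k+1$ nodes.

**Well-linked sets** (Reed, 1997). A set $X$ is *well-linked* if any disjoint $A,B\subseteq X$ of equal size are joined by $|A|$ node-disjoint paths. A graph of treewidth $k$ has a well-linked set of size $k+1$.

**Separators** (Robertson and Seymour, 1986). Let $X$ be a set of at least two nodes of a graph $H$. The nodes of $H$ can be partitioned into $V_1,S,V_2$ so that $|S|\le\mathrm{tw}(H)+1$, no link joins $V_1$ and $V_2$, and $|X\cap V_i|\le 2|X|/3$.

Distributing $X\cap S$ between the two sides gives a partition of $X$ into $X_1,X_2$ with $X_i\subseteq V_i\cup S$ and $|X_i|\ge|X|/3$. We call a partition with such sizes *balanced*. Every path in $H$ from $X_1$ to $X_2$ meets $S$.

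### A hard instance with few states

The instance describes a path with a beginning but no end (cf. Papadimitriou, 1994). It is a pigeonhole principle on a graph. Such principles are known to be hard on expanders (Ben-Sasson and Wigderson, 2001; Ben-Sasson and Galesi, 2003). We show that large treewidth alone is enough.

**Lemma 1** *Let $H$ be a subgraph of $G$ of maximum degree at most $d$, let $q>d^2$, and let $\mathrm{tw}(H)\ge4s+2$ for an integer $s\ge1$. Then some instance on $G$ has no solution, but has a nonempty consistent set on the scopes of size at most $s$. Consequently, every subgraph $H$ of maximum degree less than $\sqrt q$ satisfies*
$$s_q(G)\ge(\mathrm{tw}(H)-1)/4.$$

*Proof:* We may assume that $H$ is connected. Variables outside $H$ get a single possible state, and links outside $H$ impose nothing. From now on, nodes and neighbours are those of $H$.

Fix a root $r$. The possible states of $v\ne r$ are $(v,v)$ and the pairs $(u,w)$ of neighbours of $v$. Those of $r$ are $(*,w)$ with $w$ a neighbour. For adjacent $u,v$, in both orders, we require that the second entry of $u$ is $v$ if and only if the first entry of $v$ is $u$. The relation on a clique is the conjunction of the requirements inside it.

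In a solution, let $\sigma(u)$ be the second entry of $u$. Then the first entry of $\sigma(u)$ is $u$. So $\sigma$ is injective and misses $r$, which is impossible.

*Arrangements.* An *arrangement with hole $z$* is a bijection $\pi$ from the nodes other than $z$ to the nodes other than $r$, with $\pi(v)\in N[v]$. It gives each $v\ne z$ the state $(\pi^{-1}(v),\pi(v))$, with first entry $*$ at the root. These states meet all requirements not involving $z$.

For a set $R$ of at most $s$ nodes, define a digraph $\Gamma(\pi,R)$ on the nodes outside $R\cup\pi^{-1}(R)$. It has an arc $x\to x'$ when $x'\ne z$ and $\pi(x')\in N[x]$. A set of its nodes is *closed* if no arc leaves it.

If $Z$ is closed, each node of $N[Z]$ is either $r$ or the image under $\pi$ of a node in $Z\cup R\cup\pi^{-1}(R)$. Hence
$$|\partial Z|\le t:=2s+1. \tag{1}$$

*Big sets.* Since $\mathrm{tw}(H)\ge2t$, there is a bramble that no $2t$ nodes can hit. Call a node set *big* if it contains a member of this bramble. We use two facts.

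(i) If $Z$ is big, every bramble member avoiding $\partial Z$ lies in $Z$. Indeed, it meets $N[Z]$, hence it meets $Z$, and it is connected.

(ii) If $Z$ is big, $Z'$ is not, and $|\partial Z|,|\partial Z'|\le t$, then $Z\setminus Z'$ is big. Take a member avoiding $\partial Z\cup\partial Z'$. It lies in $Z$ by (i), and if it met $Z'$ it would lie in $Z'$.

*The consistent set.* Call $(\pi,R)$ *good* if $z\notin R$ and the set reachable from $z$ in $\Gamma(\pi,R)$ is big. Let $F$ consist of the configurations that $\pi$ induces on $R$, over all good pairs.

The identity with hole $r$ and $R=\emptyset$ is good, so $F$ is nonempty. Condition 1 holds because $z\notin R$. Condition 2 holds because shrinking $R$ only enlarges the digraph. For Condition 3 it suffices to add one variable. So let $(\pi,R)$ be good, let $|R|<s$, and let $R^+=R\cup\{v\}$.

Let $Z$ be the set reachable from $z$, and put $Z^+=Z\setminus\{v,\pi^{-1}(v)\}$. Then $Z^+$ is closed in $\Gamma(\pi,R^+)$. Since $t+2\le2t$, some bramble member avoids $\partial Z$ and the two removed nodes. By (i), $Z^+$ is big.

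Choose an inclusion-minimal big set $Z_1\subseteq Z^+$ that is closed in $\Gamma(\pi,R^+)$. Let $K$ be a strong component of $Z_1$ receiving no arc from the rest of $Z_1$. Then $Z_1\setminus K$ is closed, and by minimality it is not big. By (1) and (ii), $K$ is big.

Take a shortest path $z=x_0,\dots,x_j$ from $z$ to $K$ in $\Gamma(\pi,R)$. Put $\pi'(x_i)=\pi(x_{i+1})$ for $i<j$, and $\pi'=\pi$ off the path. This is an arrangement with hole $x_j\notin R^+$. Neither the nodes of the path nor their images lie in $R$, so the states on $R$ are unchanged.

The nodes of $K\setminus\{x_j\}$ keep their images. Therefore $K$ lies in $\Gamma(\pi',R^+)$, together with all its arcs not ending in $x_j$. All of $K$ is reachable from $x_j$, and so $(\pi',R^+)$ is good.

Thus $s_q(G)>s$. For the last claim take $s=\lfloor(\mathrm{tw}(H)-2)/4\rfloor$; the claim is trivial if $\mathrm{tw}(H)\le5$. ∎

### Subgraphs of small degree

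The next proof uses a dimension count of the kind that Kratsch and Wahlström (2012) apply to cuts.

**Lemma 2** *If $X$ is well-linked in $G$, then it is well-linked in a subgraph of maximum degree at most $2|X|+2$.*

*Proof:* Let $M$ be a real $V\times V$ matrix. For disjoint $A,B\subseteq X$ of equal size, possibly empty, let $M_{A,B}$ be its submatrix with rows $V\setminus B$ and columns $V\setminus A$. Call $M$ *admissible* if all these submatrices are nonsingular and $M(u,v)=0$ unless $v\in N[u]$.

Disjoint paths from $A$ to $B$ define a bijection $V\setminus B\to V\setminus A$, which takes successors on the paths and is the identity elsewhere. Hence a matrix with algebraically independent entries in the permitted positions is admissible.

Choose an admissible $M$ with fewest nonzero entries. Suppose that row $v$ has more than $|X|+1$ of them. Since $M$ is nonsingular, the rows outside $X\cup\{v\}$ span a space of codimension at most $|X|+1$. This space contains a nonzero vector supported within the support of row $v$. Subtracting a multiple of it from row $v$ removes an entry and creates none.

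Each $M_{A,B}$ either omits row $v$ or contains all the rows used, so its determinant is unchanged. This contradicts the choice of $M$. The same argument applies to columns.

Let $H$ consist of the links $uv$ with $M(u,v)\ne0$ or $M(v,u)\ne0$. Its degrees are at most $2|X|+2$. A nonzero term of $\det M_{A,B}$ is a bijection $V\setminus B\to V\setminus A$. Iterating it from the nodes of $A$ traces disjoint paths in $H$ ending in $B$. ∎

For part (b) we follow the method of expander flows and cut-matching games (Arora et al., 2009; Khandekar et al., 2009; Sherman, 2009).

**Lemma 3** *A graph of treewidth $k\ge 2$ has a subgraph of maximum degree $O(\log^2k)$ and treewidth $\Omega(k/\sqrt{\log k})$.*

*Proof:* We use the structure theorem of Arora et al. (2009). Suppose that the squared distances between $\kappa$ unit vectors obey the triangle inequality and sum, over unordered pairs, to at least $8\kappa^2/9$. Then there are two sets of at least $\gamma\kappa$ vectors at squared distance at least $\gamma/\sqrt{\log\kappa}$ from each other, where $\gamma>0$ is absolute.

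Let $X$ be well-linked of size $\kappa=k+1$, and put $\delta=\gamma^2/(4\sqrt{\log\kappa})$. A *linkage* is a set of disjoint paths with ends in $X$. A partition of $X$ *cuts* a path if it separates its ends.

Consider a distribution $(p_\omega)$ on balanced partitions. Give $x\in X$ the unit vector with entries $\pm\sqrt{p_\omega}$, the sign indicating its side in $\omega$. Squared distances are four times the probabilities of separation, so the theorem applies. Joining equally large parts of the two sets gives a linkage with at least $\delta\kappa$ cut paths in expectation. By the minimax theorem, one distribution on linkages achieves this expectation against every balanced partition.

Let $L$ be the Laplacian of the matching on $X$ formed by the ends of a random linkage. Then $0\preceq L\preceq2I$. For the sign vector $\xi$ of a partition, $\xi^{\mathsf T}L\xi$ is four times the number of cut paths.

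Draw $p$ linkages independently. The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives
$$\Pr\Big[\lambda_{\max}\Big(\sum_j(\mathbb EL-L_j)\Big)\ge2\delta p\Big]\le\kappa e^{-\delta^2p/8}.$$
This is below one for some $p=O(\log^2\kappa)$. So there are $p$ linkages in which every balanced partition cuts at least $\delta\kappa p/2$ paths altogether.

Their union $H$ has degrees at most $2p$, and each node lies on at most $p$ of the paths. The separator fact now gives $\mathrm{tw}(H)+1\ge\delta\kappa/2$. ∎

*Proof of Theorem 1:* Apply Lemma 2 to a well-linked set of size $k+1$. The subgraph $H$ has degrees at most $2k+4$. The sides of any balanced partition are joined in $H$ by at least $(k+1)/3$ disjoint paths, so $\mathrm{tw}(H)+1\ge(k+1)/3$. Lemma 1 gives (a). Lemmas 1 and 3 give (b). ∎

Jensen and Jensen left open when large scopes imply a large amount of work. We can answer this for all methods that record impossible configurations, even if they choose their scopes after seeing the instance.

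A *refutation* is a list of partial configurations ending with the empty one. Each entry either violates a relation, or there is a further variable such that every extension of the entry to that variable contains an earlier entry. For an instance without solutions, an optimal junction tree gives a refutation of length $O(nq^{k+1})$.

**Corollary 1** *For all sufficiently large $k$ and all $q\ge k^3$, every graph of treewidth $k$ has an instance without solutions whose refutations all have length $q^{\Omega(k)}$.*

*Proof:* Take the instance and the set $F$ behind Theorem 1(a), with $q_0=(2k+4)^2+1$ states and $s=\Omega(k)$. Every refutation has an entry on at least $s$ variables. Otherwise, induction along the list shows that no entry lies in $F$, although the empty configuration does.

We now use a random restriction (cf. Beame and Pitassi, 1996). Replace each state by $b=\lfloor q/q_0\rfloor$ interchangeable copies, and forbid any states left over. Given a refutation of the new instance, choose independently one random copy of each state of each variable. The entries using only chosen copies refute the old instance, so one of them has at least $s$ variables. An entry of that size is retained with probability at most $b^{-s}$. Hence the length is at least $b^s=q^{\Omega(k)}$. ∎

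## 4 GRAPHS ON WHICH SMALL SCOPES SUFFICE

**Theorem 2** *For every sufficiently large $n$ there is a bipartite graph $G_n$ with $n$ nodes and treewidth at least $n/24-1$ such that, for all $q\ge2$,*
$$s_q(G_n)=O\left(n\sqrt{\frac{\log(q\log n)\,\log\log n}{\log n}}\right).$$
*In particular, $s_q(G_n)=o(n)$ whenever $q=n^{o(1/\log\log n)}$.*

In this range, the method using all sets of size at most $s=s_q(G_n)$ stores at most $(eqn/s)^s=q^{o(n)}$ configurations, and it has no structure to optimize. Every junction tree for $G_n$ has a table of size at least $q^{n/24}$. For polylogarithmic $q$, the bound matches Theorem 1(b) up to a factor $O(\log\log n)$.

We begin with a counterpart to Lemma 1. Let $\mathrm{tw}_d(G)$ be the largest treewidth of a subgraph of $G$ with maximum degree at most $d$. The greedy step below is the one used in the container method (Kleitman and Winston, 1982) and in the sparsification lemma (Impagliazzo et al., 2001).

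**Lemma 4** *If $G$ has no triangles, then for every integer $\Delta\ge1$,*
$$s_q(G)\le \mathrm{tw}_{q\Delta}(G)+\lfloor nq/\Delta\rfloor+3.$$

*Proof:* Use all scopes up to the stated size, and let $\alpha\in F^*$ be a configuration of a clique. It has at most two variables. Call an assignment $v=a$ *live* if $\alpha\cup\{v=a\}\in F^*$. Two assignments *conflict* if they violate the relation on a link.

While some live assignment conflicts with at least $\Delta$ live assignments, add it to $\alpha$. The conflicting assignments cease to be live by Condition 1, and no assignment becomes live by Condition 2. So there are at most $\lfloor nq/\Delta\rfloor$ steps.

At the end, let $H$ be the spanning subgraph of links carrying a conflict between live assignments. Its degrees are at most $q\Delta$. Add the domain of $\alpha$ to every bag of an optimal tree decomposition of $H$. The enlarged bags are scopes.

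By Observation 1, $\alpha$ extends to a configuration of $V$ that consists of live assignments and satisfies the links of $H$. The other links carry no conflict between live assignments, so this is a solution. ∎

Lemmas 1 and 4 suggest what a local method must really cope with: the subgraphs whose degree is polynomial in $q$. We therefore look for a graph with much larger treewidth than these subgraphs.

The construction uses slabs in a high-dimensional grid, as do those of Fischer et al. (2002) and Goel et al. (2012) for induced matchings. Related Gaussian graphs appear in (Louis et al., 2013).

Let $m=2h$ be the largest even number with $2m^{m^2}\le n$, and put
$$D=m^2,\qquad b=\lfloor n/(2m^D)\rfloor,\qquad N=bm^D.$$
Then $n/4<N\le n/2$ and $D=\Theta(\log n/\log\log n)$.

The nodes of $G_n$ are the triples $(x,i,\epsilon)$ with $x\in\{1,\dots,m\}^D$, $1\le i\le b$ and $\epsilon\in\{0,1\}$, together with $n-2N$ isolated nodes. Join $(x,i,0)$ to $(y,j,1)$ whenever the Euclidean distance $\|x-y\|$ is at most $3m$.

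**Lemma 5** *(a) $\mathrm{tw}(G_n)+1>N/6$.*

*(b) If $L\ge1$, every subgraph $H$ of $G_n$ with at most $nL$ links satisfies $\mathrm{tw}(H)+1\le13\,n\sqrt{\ln(LD)/D}$.*

*Proof:* (a) Delete the isolated nodes and contract each link $(x,i,0)(x,i,1)$. The resulting minor has $N$ nodes. If the claim fails, the separator fact gives two disjoint sets of at least $N/6$ of them with no link in between.

Centre a unit cube at each grid point. These cubes tile a cube of side $m$, on which we take the uniform distribution. The cubes belonging to the two sets form regions $A$ and $B$ of probability at least $1/6$.

Let $\rho$ be the distance between $A$ and $B$, and put $f=\min(\mathrm{dist}(\cdot,A),\rho)$. Then $\mathrm{Var}\,f\ge\rho^2/36$. The Poincaré inequality for the cube states that $\mathrm{Var}\,f\le(m/\pi)^2\,\mathbb E\|\nabla f\|^2$. As $f$ is 1-Lipschitz, $\rho<2m$.

Every point of a unit cube is within $\sqrt D/2=m/2$ of its centre. So the two sets have grid points within distance $3m$, and they are joined by a link after all.

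(b) Put $\lambda=\sqrt{2\ln(LD)}\ge1$, and choose $g\in\{-1,1\}^D$ uniformly. Call a link with grid points $x,y$ *long* if $|\langle g,x-y\rangle|>3m\lambda$. By Hoeffding's inequality this has probability at most $2e^{-\lambda^2/2}=2/(LD)$. Fix $g$ so that $H$ has at most $2n/D$ long links, and let $Z$ contain one end of each.

For each integer $\tau$, form a bag from $Z$ and the nodes with $\tau\le\langle g,x\rangle\le\tau+3m\lambda$. With singleton bags for the isolated nodes, this is a path decomposition of $H$.

To bound the bags, let $x$ be uniform and write $x_i=h\beta_i+x'_i$, where $\beta_i\in\{0,1\}$ and $1\le x'_i\le h$. Given $x'$, the value $\langle g,x\rangle$ is a constant plus $h$ times a $\mathrm{Binomial}(D,1/2)$ variable. An interval of length $3m\lambda$ contains at most $6\lambda+1$ of its values, each of probability at most $D^{-1/2}$. So a bag has size at most
$$\frac{(6\lambda+1)n}{\sqrt D}+\frac{2n}{D}\le\frac{9\lambda n}{\sqrt D}.\qquad∎$$

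*Proof of Theorem 2:* The treewidth bound is Lemma 5(a). Lemma 4 with $\Delta=qD$ and Lemma 5(b) with $L=q^2D$ give $s_q(G_n)=O\big(n\sqrt{\log(qD)/D}\big)$. Now substitute $D=\Theta(\log n/\log\log n)$. ∎

The range of $q$ in Theorem 2 is tied to a problem in extremal graph theory. Consider sequences of matchings of size $r$ in a bipartite graph with $n$ nodes on each side, such that no link of a matching joins two nodes covered by a later one. Let $\mu(n,r)$ be the greatest length of such a sequence. These are the ordered Ruzsa–Szemerédi graphs of Behnezhad and Ghafari (2024); see also Pratt (2025).

**Observation 2** If $G$ has $n$ nodes and treewidth $k\ge2$, and $q>\mu(n,\lceil(k+1)/6\rceil)^2$, then $s_q(G)=\Omega(k)$.

*Proof:* We argue as for matching covers (Goel et al., 2012). Let $X$ be well-linked of size $\kappa=k+1$, and start with a spanning subgraph $H$ without links.

While $\mathrm{tw}(H)+1\le\kappa/6$, take $V_1,S,V_2$ and $X_1,X_2$ from the separator fact for $H$. Of $\lceil\kappa/3\rceil$ disjoint paths from $X_1$ to $X_2$ in $G$, at least $\lceil\kappa/6\rceil$ avoid $S$. They supply a matching of that size from $V_1$ to $V_2$. Add it to $H$, and record its $V_1$-ends on the left and its $V_2$-ends on the right.

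No earlier link joins $V_1$ and $V_2$, so there are at most $\mu(n,\lceil\kappa/6\rceil)$ rounds. This bounds the degrees of the final $H$, and Lemma 1 applies. ∎

For matchings of linear size, Fischer et al. (2002) construct sequences of length $n^{\Omega(1/\log\log n)}$. To push Theorem 2 to $q=n^{\omega(1/\log\log n)}$, one would have to improve on that construction.

## 5 METHODS WITHOUT A HIDDEN TRIANGULATION

Large scopes need not cover a triangulation. We first record the known positive result in our notation.

**Proposition 1** *If $G$ has maximum degree $d$ and $q\ge2^d$, then every general method covers a triangulation.*

*Proof:* Consider a game in which cops always occupy a scope. When they move from $W$ to $W'$, a visible robber may run along a path avoiding $W\cap W'$, and he must stop outside $W'$. Greco and Scarcello (2008) prove that the cops can catch him if and only if the scopes cover a triangulation.

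Suppose he escapes, starting at $r$. As in (Atserias et al., 2007), let a state list one bit for each incident link. Neighbours must agree on their common bit, and the bits must have odd sum at $r$ and even sum elsewhere. There is no solution.

The all-zero assignment fails only at $r$. Flipping the bits along the robber's path moves the failure with him and leaves the states on $W\cap W'$ unchanged. The configurations seen by the cops, over all plays, therefore form a nonempty consistent set. ∎

Statement 1 of Jensen and Jensen is worded in terms of the *representing graph* $G'$, which links two variables when they share a scope. It says that $G'$ contains a triangulation of $G$. This fails for every fixed number of states.

**Example 1** Let $T=q^2+2$, and let $G$ consist of the paths $a,x_i,y_i,b$ for $i\in\mathbb Z_T$. Let $G_j$ be $G$ without $x_j$ and $y_j$. It has the path decomposition
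$$\{a\}\cup\{x_i:i\ne j\},$$
$$\{y_{j+1},\dots,y_{j+l},\,x_{j+l},\dots,x_{j+T-1}\}\qquad(l=1,\dots,T-1),$$
$$\{b\}\cup\{y_i:i\ne j\}.$$
Take as scopes all subsets of these bags, for all $j$.

*The method is general.* Each path defines a relation between the states of $a$ and $b$. There are only $q^2$ pairs of states, so the intersection of all these relations is the intersection over some set $J$ of at most $q^2$ paths.

Given a member of $F^*$ on a link of path $i$, choose $j\notin J\cup\{i\}$. By Observation 1 the member extends to a solution on $G_j$. By the choice of $J$, that solution extends to path $j$.

*$G'$ contains no triangulation of $G$.* The pairs $ab$, $ay_i$, $bx_i$ and $x_iy_{i+1}$ are not linked in $G'$. Suppose a triangulation avoids them, and take a junction tree for it. The cliques containing a given variable form a subtree. Let $p_0,\dots,p_l$ be the shortest path from the subtree of $a$ to that of $b$.

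The subtrees of $x_i$ and $y_i$ intersect, and together they cover this path. The first meets it in an initial segment $p_0,\dots,p_{\xi_i}$, and the second in a final segment $p_{\eta_i},\dots,p_l$. Pairwise intersecting subtrees have a common node, so $\eta_i\le\xi_i$. Since $x_i$ and $y_{i+1}$ share no clique, $\xi_i<\eta_{i+1}$. Hence $\eta_i<\eta_{i+1}$ all the way round $\mathbb Z_T$, which is impossible.

Every cycle of $G$ lies in some $G_j$ and can be triangulated within $G'$. So the step that fails in the original proof is the passage from the whole graph to a single cycle.

In Example 1 the number of states is about $\sqrt{n/2}$. In view of Theorem 1, one might expect polynomially many states to suffice in Proposition 1. They do not.

**Theorem 3** *Let $G=K_{3,T}$, with hubs $a_1,a_2,a_3$ on one side and $T$ spokes on the other. The method whose scopes contain at most two hubs and at most*
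$$r=\lfloor4\sqrt T\ln q\rfloor+2$$
*spokes is general for $q$ states. If $T>10$ and $q\le e^{\sqrt T/5}$, it covers no triangulation.*

*Proof:* A triangulation must link all hubs to each other or all spokes to each other, since otherwise it has a chordless 4-cycle. Under the stated bounds $r<T$, which gives the second claim.

For the first, let $\gamma\in F^*$ be a configuration of a link, say at $a_1$. Let $\mathcal A$ be the set of states $\alpha$ with $\gamma\cup\{a_2=\alpha\}\in F^*$. Define $\mathcal B$ in the same way for $a_3$, and $\mathcal L_w$ for each spoke $w$. A state of a spoke *excludes* a state of a hub if the two violate the relation on their link.

Put $\eta=1/(2\sqrt T)$. While some $c\in\mathcal L_w$ excludes more than a fraction $\eta$ of $\mathcal A$ or of $\mathcal B$, add $w=c$ to $\gamma$ and update the sets.

Each step multiplies $|\mathcal A||\mathcal B|$ by at most $1-\eta$, and both sets remain nonempty by Condition 3. So there are at most $2\ln q/\eta=4\sqrt T\ln q$ steps, and $\gamma$ never has more than $r-1$ spokes.

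There is thus room for one more hub and one more spoke. By Conditions 2 and 3, for each spoke $w$ and each $\alpha\in\mathcal A$ there is a state $c_w(\alpha)\in\mathcal L_w$ that does not exclude $\alpha$. Likewise there is $c'_w(\beta)$ for each $\beta\in\mathcal B$.

Choose $\alpha\in\mathcal A$ and $\beta\in\mathcal B$ uniformly and independently. Say that $w$ *fails* if every state in $\mathcal L_w$ excludes $\alpha$ or $\beta$. Fix $c_0\in\mathcal L_w$. If $w$ fails, then at least one of the following holds:

- $c_0$ excludes $\alpha$, and $c_w(\alpha)$ excludes $\beta$;
- $c_0$ excludes $\beta$, and $c'_w(\beta)$ excludes $\alpha$.

By the stopping rule and independence, each event has probability at most $\eta^2$. So some spoke fails with probability at most $2T\eta^2=1/2$.

Take $\alpha,\beta$ for which none fails, and give each spoke $w$ a state in $\mathcal L_w$ that excludes neither. All states in $\mathcal L_w$ are compatible with $\gamma(a_1)$, and they agree with $\gamma$ where it is defined. We have a solution extending $\gamma$. ∎

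Three matters remain open here. First, neither threshold is located exactly. The first lies between $k^{\Omega(1/\log\log k)}$ and $O(k^2)$, and the second between $e^{\Omega(\sqrt n)}$ and $2^n$. Second, we do not know whether polynomially many states force a scope with the full $k+1$ variables.

Third, our theorems concern the calculus of possible configurations. The lower bounds carry over to belief updating for methods in which zeros arise only by the deletions of Section 2, as they do under multiplication, division and marginalization of tables. They do not cover methods that reason about the numbers themselves, such as linear programming. Likewise, Theorems 2 and 3 make no claim about arbitrary positive potentials.
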